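# Explaining a clustering is easier than finding one: an approximation scheme for private contrastive explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive explanation for $k$-median or $k$-means reports $\Delta(z)=OPT(z)-OPT$, the increase in optimal cost when one center must be placed at $z$. Nguyen, Vetzler, Kraus and Vullikanti privately approximate the two costs within constant factors and subtract. Both costs are APX-hard, so this approach cannot guarantee an error below a fixed fraction of the optimum. We show that the difference has an approximation scheme nonetheless. For every fixed $\alpha>0$, one polynomial-time $\epsilon$-differentially private release answers all requests within $\alpha\cdot OPT(z)+\mathrm{polylog}/\epsilon$. This holds for every dataset, in every finite metric and in Euclidean space. The additive term depends on neither $k$ nor the dimension, whereas a private clustering needs additive error at least linear in $k$. For metrics on $N$ points, the additive term $\log^2N/\epsilon$ is optimal. Under Gap-ETH, so are the running times $N^{O(1/\alpha^2)}$ for $k$-median and $N^{O(1/\alpha^3)}$ for $k$-means.

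## 1 Introduction

A county that opens $k$ clinics will hear from residents who wanted one somewhere else. A direct reply states how much total travel would grow if a clinic had to be at the requested site $z$. This number, $\Delta(z)=OPT(z)-OPT$, is a *contrastive explanation*. It depends on where everyone lives, so it should be released with differential privacy (DP).

Nguyen et al. [26] introduced this problem. They build one private coreset, approximate $OPT$ and each $OPT(z)$ on it, and report the differences. Their approximation factors are about $8$ for $k$-median and $25$ for $k$-means. For each fixed agent, with probability $1-\beta$, their additive error is $(k/\beta)^{O(1)}\mathrm{polylog}(n/\beta)/\epsilon$.

These guarantees concern the two costs, but the agent sees only their difference. The analysis in [26] certifies that this difference is positive only when the request multiplies the optimum by more than $8$ (respectively $25$). Better clustering algorithms can shrink these factors only so far. Metric $k$-median is NP-hard to approximate below $1+2/e$ [21], and Euclidean $k$-means is APX-hard [2]. Fixing a center does not help, since $z$ may be useless. We therefore ask: *can the explanation be computed, efficiently and privately, more accurately than either of the costs that define it?*

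**Our contributions.** Let $p=1$ for $k$-median and $p=2$ for $k$-means.

1. We give an $\epsilon$-DP mechanism, AnchorExplain, for $n$ agents in any metric on $N$ points. It runs in time $N^{O(1/\alpha^{p+1})}\mathrm{poly}(n)$. With probability $1-\beta$, for all sites $z$ at once,
$$|\hat\Delta(z)-\Delta(z)|\le \alpha\, OPT(z)+\alpha^{-O(1)}\log^2(nN/\beta)/\epsilon .$$
The whole function $\hat\Delta$ is private, so agents may pool their answers (Theorems 1–3).
2. We extend this to the Euclidean setting of [26], in any dimension. The expected running time is polynomial for fixed $\alpha$, and the additive term is $\alpha^{-O(1)}\log^3(n/\beta)/\epsilon$ (Theorem 4).
3. We prove matching lower bounds for finite metrics. The exponent $1/\alpha^{p+1}$ is necessary under Gap-ETH, even without privacy (Theorem 5). An additive term $\Omega(\log^2N/(\alpha\epsilon))$ is necessary even with unlimited time (Theorem 6).

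For example, take $\alpha=0.01$. Up to the additive term, a request that raises the optimum by $5\%$ is reported as costing between about $4\%$ and $6\%$ of it.

## 2 Related Work

The closest work is [26]. We know of no earlier efficient algorithm, private or not, that estimates $\Delta(z)$ within an arbitrarily small fraction of $OPT(z)$ on all instances.

Private clustering began with Gupta et al. [17], who showed that releasing centers requires additive error $\Omega(k\log(N/k)/\epsilon)$. Ghazi et al. [15] obtain a constant factor with additive error $O(k\log(nN/\beta)/\epsilon)$ in metrics, and [16] matches the non-private factors in Euclidean space. A recent preprint reaches the threshold $1+2/e$ for non-private metric $k$-median [27]. Subtracting two such approximations still allows an error of $\Omega(OPT)$.

With unlimited time, a single value $\Delta(z)$ can be released with Laplace noise. General methods for releasing many low-sensitivity values have error about $\sqrt n$ [10]. For linear queries, PREM [14] gives relative error, but its additive term under pure DP also grows as $\sqrt n$.

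Instances on which removing any center is expensive are called stable [28]. They admit approximation schemes [1, 7] and have been studied under privacy [5, 29]. Recent $k$-median algorithms [4, 6] split into this case and its complement, and [6] observes that Gap-ETH rules out an approximation scheme with a fixed exponent for the stable case. We use the same split, and we take the notions of cheap clusters and their inner rings from [1]. Stability is a promise about an unknown optimum, which makes it difficult to test [3]. Our mechanism needs no promise.

Several tools are borrowed. The heavy-ball search is an instance of the subsampled threshold technique of [15], and the greedy choice of balls is in the style of [25]. Lemma 2 combines private multiplicative weights [20], in the selection-only form used in [13], with a cost decomposition from coreset theory [12]. The Euclidean reduction uses dimension reduction [22] and exponential grids [18], as does [16]. The packing in Theorem 6 follows Hardt [19].

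## 3 Preliminaries

Fix $p\ge1$. Hidden constants may depend on $p$. Let $(U,\mathrm{dist})$ be a public metric with $N\ge2$ points and diameter at most $1$, and let $F\subseteq U$ be the allowed sites. A dataset $X$ is a multiset of at most $n$ points of $U$, where $n\ge2$ is public. Balls are closed. Throughout, $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1/2]$. Running times count arithmetic operations and draws from standard distributions.

**Definition 1** (Clustering with a fixed center [26]). For nonempty $C\subseteq F$, let $\mathrm{cost}(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$. Let $OPT_j$ be the least cost with $|C|\le j$, and write $OPT=OPT_k$. For $z\in F$, let $OPT(z)$ be the least cost with $|C|\le k$ and $z\in C$. The *explanation* is $\Delta(z)=OPT(z)-OPT$.

**Definition 2.** An estimate $\hat\Delta(z)$ is *$(\alpha,\tau)$-accurate* if $|\hat\Delta(z)-\Delta(z)|\le\alpha\,OPT(z)+\tau$.

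For $k\ge2$, adding $z$ to an optimal solution with $k-1$ centers shows that
$$0\le\Delta(z)\le M:=OPT_{k-1}-OPT. \tag{1}$$

We use the radii $\mathcal R=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. For $\rho\in[0,1]$, let $\mathrm{up}(\rho)$ be the least element of $\mathcal R$ that is at least $\rho$. Then $\mathrm{up}(\rho)\le\max(2\rho,1/n)$.

**Privacy model.** Two datasets are neighbors if one is obtained from the other by adding a point. Halving $\epsilon$ covers the replacement of a point.

**Definition 3.** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]$ for all neighbors $X,X'$ and all events $S$.

We use post-processing, adaptive composition, parallel composition over disjoint regions, and the Laplace mechanism [9]. We also use the exponential mechanism. Given $Q$ candidates with scores of sensitivity $1$, it is $\epsilon$-DP, and with probability $1-\beta$ it picks a score within $O(\log(Q/\beta)/\epsilon)$ of the best.

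Appendix A proves the following two lemmas.

**Lemma 1 (Heavy balls).** Let $G$ be a finite public subset of a metric space, let $r>0$, and put $\theta_0=32\epsilon^{-1}\ln(2n|G|/\beta)$. There is an $\epsilon$-DP algorithm HeavyBalls, with running time $|G|\,\mathrm{poly}(n)$, that lists pairs $(a,\theta)$ with $a\in G$. With probability at least $1-\beta$:

- (a) For every listed pair, $\mathrm{Ball}(a,r)$ contains at least $\theta$ points of $X$.
- (b) If $g\in G$ and $\mathrm{Ball}(g,r)$ contains $w\ge4\theta_0$ points of $X$, then some listed pair has $\mathrm{dist}(a,g)\le2r$ and $\theta\ge w/8$.

**Lemma 2 (Costs of nearby solutions).** Let $\eta\in(0,1/2]$. Let $\mathcal C$ be a public family of nonempty center sets with $|C\setminus C'|\le s$ for all $C,C'\in\mathcal C$. There is an $\epsilon$-DP algorithm NearbyCosts, with running time $\mathrm{poly}(n,N,|\mathcal C|,1/\eta)$, such that with probability at least $1-\beta$, for all $C\in\mathcal C$,
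$$|\widehat{\mathrm{cost}}(C)-\mathrm{cost}(C)|\le\eta\,\mathrm{cost}(C)+\eta^{-O(1)}(s+\log N)\log(nN|\mathcal C|/\beta)/\epsilon .$$

## 4 AnchorExplain Mechanism

The mechanism looks for about $k$ small, heavy and well-separated balls, which we call anchors. If there are too few, then some center is cheap to give up and every explanation is small. Otherwise every good solution agrees with the anchors except in a bounded number of places. The cost of the shared part then cancels in the difference, so we never pay for $k$ noisy estimates.

Let $\eta\le1/10$ be a sufficiently small constant multiple of $\alpha$, and put
$$t=\lceil16\cdot100^p\,\eta^{-(p+1)}\rceil .$$

*Anchors* are pairs $(a_i,r_i)\in F\times\mathcal R$, for $i=1,\dots,m$, with $\mathrm{dist}(a_i,a_j)>3(r_i+r_j)/\eta$ whenever $i\ne j$. Each anchor has a set of candidates, a region and a zone:
$$F_i=F\cap\mathrm{Ball}(a_i,2r_i)\ \subseteq\ I_i=\mathrm{Ball}(a_i,r_i/\eta)\ \subseteq\ Z_i=\mathrm{Ball}(a_i,3r_i/\eta).$$
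The zones are pairwise disjoint. Let $I_0=U\setminus\bigcup_{i\ge1}I_i$. Write $\mathrm{cost}_i$ for the cost of the points in $I_i$. For $i\ge1$, put $\omega_i=\min_{c\in F_i}\mathrm{cost}_i(\{c\})$.

**Definition 4.** A *template* is a pair $\sigma=(D,A)$, with $D\subseteq[m]$ and $A\subseteq F$, such that:

- $|D|\le5t$ and $|A|\le5t$;
- $A\cap Z_i=\emptyset$ for all $i\in[m]\setminus D$;
- the set $C_\sigma=A\cup\{a_i:i\in[m]\setminus D\}$ has between $1$ and $k$ elements.

Thus a template drops the anchors in $D$ and adds the centers in $A$.

> **Algorithm 1: AnchorExplain**
>
> **Input:** $X,k,\alpha,\beta,\epsilon$. **Output:** $\hat\Delta(z)$ for every $z\in F$.
>
> 1. For each $r\in\mathcal R$, run HeavyBalls with $G=F$, privacy $\epsilon/(2|\mathcal R|)$ and failure probability $\beta/(2|\mathcal R|)$. Collect the triples $(a,r,\theta)$. Let $\theta_0$ be the threshold of these runs.
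> 2. Consider the *guesses* $B=t\theta_0,\,2t\theta_0,\,4t\theta_0,\dots$, ending with the first one for which $\eta B\ge n$. For each guess, scan the triples with $\theta r^p\ge B/t$ by increasing $r$. Keep $(a,r)$ as an anchor if $\mathrm{dist}(a,a')>3(r+r')/\eta$ for every anchor $(a',r')$ already kept for this guess. The guess *succeeds* if at least $k-t$ anchors are kept.
> 3. Take the largest successful guess $B$ and its anchors. If no guess succeeds, or there is no template, return $\hat\Delta\equiv0$.
> 4. For $i=0,\dots,m$, run NearbyCosts on $X\cap I_i$ with the family $\{C_\sigma\}$, accuracy $\eta$, privacy $\epsilon/4$ and failure probability $\beta/(8N)$. Call the estimates $\widehat{\mathrm{cost}}_i$. For $i\ge1$, let $\hat\omega_i=\omega_i+\mathrm{Lap}(4/\epsilon)$.
> 5. Score each template by $f(\sigma)=\widehat{\mathrm{cost}}_0(C_\sigma)+\sum_{i\in D}\big(\widehat{\mathrm{cost}}_i(C_\sigma)-\hat\omega_i\big)$.
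> 6. Return $\hat\Delta(z)=\min_{\sigma:\,z\in A}f(\sigma)-\min_\sigma f(\sigma)$, clipped to $[0,2\eta B]$. If no template has $z\in A$, set $\hat\Delta(z)=0$.

The steps play the following roles.

- **Anchors (lines 1–3).** One private search serves all guesses of the cost.
- **Scores (lines 4–5).** A score omits the regions of the retained anchors, so it involves only $O(t)$ noisy numbers.
- **Clipping (line 6).** We cannot check whether the chosen guess is too small. Clipping makes such a guess harmless.

**Theorem 1 (Privacy).** AnchorExplain is $\epsilon$-DP.

*Proof.* Line 1 is $\epsilon/2$-DP by composition. Its output determines the regions and the templates. The regions are disjoint and each $\omega_i$ has sensitivity $1$, so line 4 is $\epsilon/2$-DP. The other lines are post-processing. ∎

The mechanism never reads the requests, since each agent can look up her own answer. Hence it also satisfies the exclusion privacy of [26] for every coalition of agents.

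**Running time analysis.** We have $m\le N$, and there are at most $(N+1)^{10t}$ templates. Lemmas 1 and 2 then give the following bound.

**Theorem 2 (Running time).** AnchorExplain runs in time $N^{O(1/\alpha^{p+1})}\,\mathrm{poly}(n)$.

**Utility analysis.** The next three subsections prove the main guarantee.

**Theorem 3 (Accuracy of all explanations).** For every $X$ and $k$, with probability at least $1-\beta$, the estimate $\hat\Delta(z)$ is $(\alpha,\tau)$-accurate for all $z\in F$, where
$$\tau=\alpha^{-O(1)}\log^2(nN/\beta)/\epsilon .$$

We assume from now on that Lemma 1(a,b) hold for every radius. This event has probability at least $1-\beta/2$. By part (a), the anchors of a guess $B$ satisfy
$$|X\cap\mathrm{Ball}(a_i,r_i)|\cdot r_i^p\ge B/t. \tag{2}$$

### 4.1 A failed guess bounds all explanations

**Lemma 3.** Let $k>t$, and let $B\ge OPT$ be a guess. If $M>\eta B$, then $B$ succeeds.

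*Proof.* Let $O$ be an optimal solution. It has exactly $k$ centers because $M>0$. For $o\in O$, let $n_o$ and $\kappa_o$ be the size and cost of its cluster, and let $s_o=\mathrm{dist}(o,O\setminus\{o\})$. Closing $o$ and sending its cluster to the nearest other center gives
$$\eta B<M\le2^{p-1}(\kappa_o+n_os_o^p).$$

Put $\mu=B/t$, so that $1\le\theta_0\le\mu\le\eta B(\eta/100)^p/16$. Call $o$ *cheap* if $\kappa_o\le\mu$. Since $OPT\le B$, at least $k-t$ centers are cheap.

Fix a cheap center $o$. Because $\mu\le2^{-p}\eta B$, the display gives $n_os_o^p\ge2^{-p}\eta B$. Hence $\rho=(16\mu/n_o)^{1/p}$ satisfies
$$1/n\le\rho\le\eta s_o/50 .$$
In particular $\rho\le1$, so $n_o\ge16\mu\ge16\theta_0$. Let $r=\mathrm{up}(\rho)\le2\rho$.

By Markov's inequality, $\mathrm{Ball}(o,r)$ contains at least $n_o/2$ points. Lemma 1(b) therefore gives a triple $(a,r,\theta)$ with $\mathrm{dist}(a,o)\le2r$ and $\theta\ge n_o/16$. Since $\theta r^p\ge\mu$, line 2 scans this triple. Either it is kept, or an anchor of radius at most $r$ lies within $6r/\eta$ of $a$. In both cases some anchor is within distance
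$$2r+6r/\eta\le14\rho/\eta<s_o/2$$
of $o$. Distinct centers satisfy $\mathrm{dist}(o,o')\ge(s_o+s_{o'})/2$, so distinct cheap centers have distinct anchors. ∎

### 4.2 A successful guess reduces the search to templates

Define the *value* of a template by
$$v(\sigma)=\sum_{i\in D\cup\{0\}}\mathrm{cost}_i(C_\sigma)+\sum_{i\in[m]\setminus D}\omega_i .$$
A *realization* of $\sigma$ is a set $C=A\cup\{c_i:i\in[m]\setminus D\}$ with each $c_i\in F_i$. It has the same size as $C_\sigma$.

**Lemma 4.** Every realization of $\sigma$ costs at least $(1-2\eta)^pv(\sigma)$. Some realization costs at most $(1+2\eta)^pv(\sigma)$.

*Proof.* Let $C$ be a realization, and let $x\in I_i$ with $i\in[m]\setminus D$. Then $\mathrm{dist}(x,c_i)\le r_i/\eta+2r_i\le2r_i/\eta$. Every other center of $C$ lies outside $Z_i$, so it is farther from $x$. Thus $\mathrm{cost}_i(C)=\mathrm{cost}_i(\{c_i\})\ge\omega_i$, with equality for the best choice of $c_i$.

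Now let $x$ lie in a region indexed by $D\cup\{0\}$. For each $i\in[m]\setminus D$ we have $\mathrm{dist}(x,a_i)>r_i/\eta$, so
$$|\mathrm{dist}(x,c_i)-\mathrm{dist}(x,a_i)|\le2r_i\le2\eta\,\mathrm{dist}(x,a_i).$$
Hence $\mathrm{dist}(x,C)$ lies between $1-2\eta$ and $1+2\eta$ times $\mathrm{dist}(x,C_\sigma)$. Summing $p$-th powers proves both claims. ∎

**Lemma 5.** Suppose the guess $B$ succeeds. Let $C$ be a solution with $|C|\le k$ and $\mathrm{cost}(C)\le B$, and let $z\in C$. Then $C$ is a realization of a template with $z\in A$.

*Proof.* Call an anchor $i$ *hit* if $C$ meets $F_i$. If $i$ is not hit, then every point of $\mathrm{Ball}(a_i,r_i)$ is farther than $r_i$ from $C$. By (2), these points cost at least $B/t$. The balls are disjoint, so at most $t$ anchors are not hit. At least $m-t\ge k-2t$ anchors are therefore hit.

Choose $c_i\in C\cap F_i$ for each hit anchor. Call the remaining centers of $C$ *spare*; there are at most $2t$ of them. Let $J$ be the set of hit anchors whose zone contains neither a spare center nor $z$. The zones are disjoint, so at most $2t+1$ hit anchors lie outside $J$.

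Put $D=[m]\setminus J$ and $A=C\setminus\{c_i:i\in J\}$. Then $|D|\le3t+1$, $|A|\le4t+1$ and $z\in A$. For $i\in J$ we have $C\cap Z_i=\{c_i\}$, so $A$ avoids $Z_i$. Thus $(D,A)$ is a template, and $C$ realizes it. ∎

### 4.3 Proof of Theorem 3

**The first step: the shared cost cancels.** Suppose line 4 is reached. Any two templates satisfy $|C_\sigma\setminus C_{\sigma'}|\le10t$, so Lemma 2 applies with $s=10t$. With probability at least $1-\beta/2$, its conclusion holds in every region and every $|\hat\omega_i-\omega_i|$ is $O(\log(N/\beta)/\epsilon)$.

Let $W=\sum_{i=1}^m\omega_i$. Without noise, $f(\sigma)+W$ would equal $v(\sigma)$. Each score uses at most $10t+1$ estimates, so for all templates
$$|f(\sigma)+W-v(\sigma)|\le\eta\,v(\sigma)+T,\qquad T=\eta^{-O(1)}\log^2(nN/\beta)/\epsilon. \tag{3}$$

Suppose the chosen guess satisfies $B\ge OPT(z)$. Lemmas 4 and 5 give
$$(1+2\eta)^{-p}\,OPT(z)\le\min_{\sigma:\,z\in A}v(\sigma)\le(1-2\eta)^{-p}\,OPT(z).$$
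The same bounds relate $\min_\sigma v(\sigma)$ to $OPT$. By (3), the two minima in line 6 equal $OPT(z)-W$ and $OPT-W$, each up to $O(\eta)OPT(z)+T$. So $W$ cancels in their difference.

If also $\Delta(z)\le2\eta B$, then clipping does not increase the error. We have shown that
$$OPT(z)\le B\ \text{ and }\ \Delta(z)\le2\eta B\quad\Longrightarrow\quad|\hat\Delta(z)-\Delta(z)|\le O(\eta)\,OPT(z)+2T. \tag{4}$$

**The second step: the choice of guess.** Since $OPT(z)\le n$, the last guess satisfies both conditions in (4). So we are done if it succeeds, which always happens when $k\le t$.

Assume now that the last guess fails, so $k>t$. Let $B^*$ be the least guess with $B^*\ge OPT_{k-1}$. There are two cases.

*Some guess that is at least $B^*$ succeeds.* By (1), the chosen guess satisfies $B\ge OPT_{k-1}\ge OPT(z)$. The guess $2B$ fails, so Lemma 3 gives $\Delta(z)\le M\le2\eta B$. Hence (4) applies.

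*Every guess that is at least $B^*$ fails.* Lemma 3 gives $M\le\eta B^*$. The chosen guess, if there is one, is at most $B^*/2$. Therefore both $\Delta(z)$ and $\hat\Delta(z)$ lie in $[0,\eta B^*]$. Moreover,
$$B^*\le2\,OPT_{k-1}+t\theta_0\le2\,OPT+2\eta B^*+t\theta_0,$$
so $B^*\le3\,OPT+2t\theta_0$. The error is at most $3\eta\,OPT+2\eta t\theta_0$.

Finally, $\theta_0=O(\log n\cdot\log(nN/\beta)/\epsilon)$, and $\eta$ is a small multiple of $\alpha$. The theorem follows. ∎

### 4.4 Euclidean data

Now let the data and the requests lie in the unit ball of $\mathbb R^d$, and allow centers anywhere, as in [26].

**Theorem 4 (Euclidean explanations).** There is an $\epsilon$-DP mechanism, with expected running time $d\,(n/\beta)^{\mathrm{poly}(1/\alpha)}$, that publishes a function $\hat\Delta$. The function can be evaluated within the same time bound. Fix any $X$, $k$ and requests $z_1,\dots,z_n$, which may depend on $X$. With probability at least $1-\beta$, every $\hat\Delta(z_i)$ is $(\alpha,\tau)$-accurate, where $\tau=\alpha^{-O(1)}\log^3(n/\beta)/\epsilon$.

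The proof, in Appendix B, reduces to a finite metric. Private discretization usually loses an additive term for each cluster too small to be detected. We avoid this loss because a single small cluster already makes every explanation small.

## 5 Lower Bounds

Distances in this section are at most $2$. Halving them affects only constants.

### 5.1 Running time

Gap-ETH [8, 23] asserts that there are constants $\delta,\gamma>0$ with the following property. No randomized algorithm with running time $O(2^{\delta v})$ distinguishes satisfiable 3-CNF formulas on $v$ variables from those in which every assignment violates at least a $\gamma$ fraction of the clauses. We may take $1/\gamma$ to be an integer.

**Theorem 5 (The exponent is optimal).** Assume Gap-ETH. There is $c>0$ such that the following holds for every sufficiently small constant $\alpha$. No algorithm with running time $N^{c/\alpha^{p+1}}\mathrm{poly}(n)$ returns, with probability $2/3$, an $(\alpha,\mathrm{polylog}(nN))$-accurate estimate for a single given site $z$.

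*Proof.* Put $b=\lfloor\gamma/(24\alpha)\rfloor\ge2$, $\lambda=1/b$ and $k=\lfloor b^{p+1}\rfloor$. Split the variables into $k$ groups of size at most $\lceil v/k\rceil$.

The sites are $z$ and, for each group, all assignments to its variables. The other points of $U$ are one *hub* per group and one point per clause. Distances between distinct points are:

- $\lambda$ between two points of the same group (its hub and its assignments);
- $1+\lambda$ between a clause and a partial assignment that makes none of its literals true;
- $1$ otherwise.

This is a metric. If two sides of a triangle have length $\lambda$, then so does the third. Otherwise the two sides sum to at least $1+\lambda$.

Spread $w$ agents evenly over the clauses, and put $\gamma\lambda w$ agents on each hub. Measure costs in units of $w$. Every solution costs at least $P_0=1+k\gamma\lambda^{p+1}$. A solution with no center in some group costs at least
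$$P_1=P_0+\gamma\lambda(1-\lambda^p)\le3 .$$
Every solution containing $z$ misses a group. The solution consisting of $z$ and one site from each of $k-1$ groups costs exactly $P_1$. Thus $OPT(z)=P_1$.

A solution that meets every group is a full assignment. If the formula is satisfiable, then $OPT=P_0$ and $\Delta(z)\ge\gamma\lambda/2$. In the other case every full assignment costs at least $P_0+\gamma\lambda\ge P_1$, so $\Delta(z)=0$.

We have $\alpha\,OPT(z)\le\gamma\lambda/8$. Since $\log N=O(v)$, a suitable $w=\mathrm{poly}(v)$ makes the additive term smaller than $\gamma\lambda/8$ in these units. An accurate estimate therefore distinguishes the two cases.

Finally, $N=O(2^{v/k})$, $n=\mathrm{poly}(v)$ and $k=\Omega(\alpha^{-(p+1)})$. For small enough $c$ the running time is $O(2^{\delta v})$, contradicting Gap-ETH. ∎

The same construction applies to ordinary 3-SAT, with one variable per group and $1/\gamma$ equal to the number of clauses. It shows that deciding whether $\Delta(z)=0$ is NP-hard. So the term $\alpha\,OPT(z)$ cannot be replaced by $\alpha\,\Delta(z)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

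**Remark.** The approximation scheme relies on the request *adding* a center. Suppose an agent instead asks for a site to be *forbidden*. It is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most two thirds [11]. Make the sets sites, and put one agent on each element. Place each element at distance $1$ from the sets containing it and from an extra site $z$, and let all other distances be $2$. Forbidding $z$ raises the optimum by $0$ in the first case and by at least $OPT/3$ in the second.

### 5.2 Additive error

**Theorem 6 (The additive term is optimal).** Let $N$ be large, $k\le N/2$ and $N^{-1/10}\le\alpha\le1/72$. There are a metric on at most $N$ points and $n=O(k\log^2N/(\alpha^2\epsilon))$ with the following property. If an $\epsilon$-DP mechanism is, on every dataset, $(\alpha,\tau)$-accurate at all sites with probability at least $1/2$, then
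$$\tau=\Omega\big(\log^2N/(\alpha\epsilon)\big).$$

For constant $\alpha,\beta$ and $\epsilon\ge1/N$, this matches Theorem 3 up to a constant factor.

*Proof.* Put $s=\lfloor\ln N/(2600\alpha^2)\rfloor$, $w=\lfloor\ln N/(20\epsilon)\rfloor$ and $N_0=\lfloor\sqrt N\rfloor$. The metric consists of the set $V=[s]\times[N_0]$ and the following sites:

- one site at distance $1$ from all of $V$;
- $\lfloor N/4\rfloor$ *test sites*, whose distances to the points of $V$ are independent and uniform in $\{1,2\}$;
- $k-1$ *isolated sites*.

All other distances are $2$.

For $y\in[N_0]^s$, the dataset $X_y$ has $w$ agents at each point $(j,y_j)$ and $sw$ agents at each isolated site. Then $OPT=sw$, and a solution that omits an isolated site costs more than $2^psw$. Hence, for a test site $z$,
$$OPT(z)\le2^psw,\qquad\Delta(z)=(2^p-1)\,w\,q_z(y),$$
where $q_z(y)$ counts the indices $j$ with $\mathrm{dist}(z,(j,y_j))=2$.

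A greedy choice gives a set $Y\subseteq[N_0]^s$ with pairwise Hamming distance at least $s/2$ and $|Y|\ge(N_0/4)^{s/2}\ge N^{s/5}$. Suppose $y,y'\in Y$ differ in $\ell$ places. Then $q_z(y)-q_z(y')+\ell$ has law $\mathrm{Bin}(2\ell,1/2)$. For integers $0\le h\le\ell/4$, a standard bound [24] states that
$$\Pr[\mathrm{Bin}(2\ell,1/2)\ge\ell+h]\ge\tfrac1{15}e^{-8h^2/\ell}.$$
For $h=\lceil8\alpha s\rceil\le9\alpha s$, this probability is at least $N^{-1/2}/15$.

So a given pair has no test site with $|q_z(y)-q_z(y')|\ge8\alpha s$ with probability $e^{-\Omega(\sqrt N)}$. There are at most $N^s=e^{o(\sqrt N)}$ pairs. We may therefore fix a metric in which every pair has such a site. At that site the two explanations differ by at least $4\cdot2^p\alpha sw$.

Suppose $\tau\le\alpha sw$. The allowed error at a test site is then less than $2\cdot2^p\alpha sw$, so no output is accurate for two of the datasets $X_y$, $y\in Y$. Any two of these datasets differ by at most $2sw$ removals and additions. Group privacy gives
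$$1\ge\tfrac12|Y|e^{-2\epsilon sw}\ge\tfrac12N^{s/10},$$
a contradiction. Hence $\tau>\alpha sw$. ∎

## 6 Conclusions

The contrastive explanations of [26] avoid two barriers that apply to the clustering itself. They can be approximated in polynomial time within any fixed fraction of the cost, and all of them can be released privately with an additive term independent of $k$.

The guarantee is relative to the total cost. When $k$ is large and some center is cheap to close, all explanations lie below the tolerance, and the mechanism may report zero. Theorem 5 gives the worst-case price of finer resolution. The mechanism is not practical as stated, and we report no experiments.

The best power of $1/\alpha$ in the additive term remains open. So do the optimal running time and additive term in Euclidean space, where our lower bounds do not apply.

## A Additional proofs for AnchorExplain

### A.1 Proof of Lemma 1

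*Algorithm.* Sample each data point independently with probability $q=1-e^{-\epsilon}\ge\epsilon/2$. Mark the sampled points *active*. Go through the thresholds $\theta=2^j\theta_0\le n$, $j\ge0$, in decreasing order. For each threshold, test every $g\in G$ in a fixed order.

A test draws a fresh integer $\nu\ge0$ with $\Pr[\nu\ge j]=2^{-j}$. It is positive if $\nu$ plus the number of active points in $\mathrm{Ball}(g,r)$ is at least $3q\theta$. A positive test lists $(g,\theta)$ and deactivates the points in that ball.

*Privacy.* This is the argument of [15]. Fix a sequence of outcomes, and add a point $x$ to the sample. Negative outcomes do not become more likely. Among the positive outcomes, only the first whose ball contains $x$ is affected, and its probability at most doubles.

A point added to the dataset is sampled with probability $q$. So the probability of any output is multiplied by a factor between $1-q=e^{-\epsilon}$ and $1+q\le e^\epsilon$.

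*Accuracy.* There are at most $n|G|$ tests. For each test, consider the following statements:

- $\nu<q\theta$.
- If the ball contains fewer than $\theta$ data points, then fewer than $2q\theta$ of them are sampled. If it contains at least $4\theta$, then at least $3q\theta$ are sampled.

By the tail of $\nu$ and Chernoff bounds, each statement fails with probability at most $e^{-q\theta/8}\le(\beta/(2n|G|))^2$. So all of them hold with probability at least $1-\beta$. Part (a) is then immediate.

For part (b), take the largest threshold $\theta\le w/4$, so that $\theta\ge w/8$. Consider the test of $g$ at this threshold. If $\mathrm{Ball}(g,r)$ meets a ball listed earlier, then that earlier pair satisfies (b). Otherwise all sampled points in $\mathrm{Ball}(g,r)$ are still active, and $(g,\theta)$ is listed. ∎

### A.2 Proof of Lemma 2

We first record private multiplicative weights for a dataset whose size is not public. Write $h(X)=\sum_{x\in X}h(x)$, and write $h(\nu)$ for the mean of $h$ under a distribution $\nu$.

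**Lemma 6.** Let $H$ be a finite public family of functions $U\to[-1,1]$, and let $\xi\in(0,1/2]$. There is an $\epsilon$-DP algorithm, with running time $\mathrm{poly}(n,N,|H|,1/\xi)$, that with probability at least $1-\beta$ estimates every $h(X)$ within
$$\xi|X|+\xi^{-O(1)}\log N\cdot\log(N|H|/\beta)/\epsilon .$$

*Proof.* Close $H$ under negation. Release $\tilde n=|X|+\mathrm{Lap}(2/\epsilon)$. Let $R=\lceil2\ln N/\xi^2\rceil$, and let $\nu_1$ be uniform on $U$.

In round $j=1,\dots,R$, select $h_j$ by the exponential mechanism with score $h(X)-\tilde n\,h(\nu_j)$ and privacy $\epsilon/(2R)$. Then set $\nu_{j+1}\propto\nu_je^{\xi h_j}$. The final estimate is $\tilde n\,h(\bar\nu)$, where $\bar\nu$ is the average of $\nu_1,\dots,\nu_R$. Privacy follows by composition.

The regret bound for multiplicative weights gives, for every $u\in U$,
$$\sum_{j=1}^R\big(h_j(u)-h_j(\nu_j)\big)\le\frac{\ln N}{\xi}+\frac{\xi R}2\le\xi R .$$
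Summing over $u\in X$ shows that the selected scores have average at most $\xi|X|+\big|\tilde n-|X|\big|$.

With probability at least $1-\beta$, we have $\big|\tilde n-|X|\big|=O(\log(1/\beta)/\epsilon)$, and every selected score is within $O(R\log(R|H|/\beta)/\epsilon)$ of the best in its round. The average score of a fixed $h$ is $h(X)-\tilde n\,h(\bar\nu)$. Applying these bounds to $h$ and to $-h$ proves the lemma. ∎

*Proof of Lemma 2.* Put $\xi=\eta/(2^p+1)$, $\zeta=\xi/(p2^{p-1})$ and $K=p(1+1/\zeta)^{p-1}$. For $a,b\ge0$ with $|a-b|\le\rho$,
$$|a^p-b^p|\le p\rho(a+\rho)^{p-1}\le\xi a^p+K\rho^p. \tag{5}$$
The first term on the right covers the case $\rho\le\zeta a$, and the second covers $\rho>\zeta a$.

The algorithm has three stages, each with privacy $\epsilon/3$ and failure probability $\beta/3$.

*Reference solution.* Use the exponential mechanism to choose $C_0\in\mathcal C$ such that
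$$\mathrm{cost}(C_0)\le\mathrm{cost}(C)+O(\log(|\mathcal C|/\beta)/\epsilon)\quad\text{for all }C\in\mathcal C. \tag{6}$$
For $u\in U$, let $c(u)$ be its nearest center in $C_0$, with ties broken in a fixed way. Let $\rho(u)=\mathrm{up}(\mathrm{dist}(u,C_0))$. Define $h_C(u)$ by clipping
$$\frac{\mathrm{dist}(u,C)^p-\mathrm{dist}(c(u),C)^p}{K\rho(u)^p}$$
to $[-1,1]$. By (5), clipping changes the numerator by at most $\xi\,\mathrm{dist}(u,C)^p$.

Let $n_c$ count the data points with $c(x)=c$, and let $X_r$ consist of those with $\rho(x)=r$. Then, up to an error of $\xi\,\mathrm{cost}(C)$, the cost of $C$ equals
$$\sum_{c\in C_0\setminus C}n_c\,\mathrm{dist}(c,C)^p+\sum_{r\in\mathcal R}Kr^p\,h_C(X_r).$$

*First sum.* Release the histogram $(n_c)$ with Laplace noise. The sum has at most $s$ terms, so its error is $O(s\log(N/\beta)/\epsilon)$.

*Second sum.* Apply Lemma 6, in parallel, to the disjoint datasets $X_r$, with the family $\{h_C\}$ and accuracy $\xi/K$. Let $\tau_0$ be its additive term for failure probability $\beta/(3|\mathcal R|)$. The error of the second sum is at most
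$$\sum_{r\in\mathcal R}Kr^p\Big(\frac\xi K|X_r|+\tau_0\Big)\le\xi\big(2^p\,\mathrm{cost}(C_0)+1\big)+2K\tau_0 .$$

Adding the three errors and applying (6) proves the lemma. ∎

## B Additional proofs for Euclidean data

We prove Theorem 4. Let $\eta$ be a small constant multiple of $\alpha$. It suffices to obtain failure probability $O(\beta)$. If $k>n$, then $\Delta\equiv0$, so assume $k\le n$.

**The first step: dimension reduction.** We use Theorem 1.3 of [22]. Let $\eta,\delta<1/4$, and let $\pi$ be a normalized Gaussian map into a sufficiently large dimension $d'=O(\eta^{-2}\log(k/(\eta\delta)))$. For any finite set, with probability at least $1-\delta$, the map preserves the cost of every partition into $k$ clusters within a factor $1+\eta$. We take $\delta=\beta/(4n)$.

This also preserves $OPT(z)$ for a fixed $z$. Form $X_j$ by adding $j$ copies of $z$ to $X$ and moving every point by at most $j^{-2}$ to make the points distinct. An optimal solution for $X_j$ has a center within $O(j^{-1/p})$ of $z$, so the optimum of $X_j$ tends to $OPT(z)$ as $j\to\infty$. The same holds after any fixed linear map.

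With probability at least $1-\delta$, the conclusion of [22] holds for infinitely many $j$, and it then passes to the limit. The same argument without the copies of $z$ handles $OPT$ for a multiset.

Thus, with probability $1-O(\beta)$, the map preserves $OPT$ and all $OPT(z_i)$ within a factor $1+\eta$. By Gaussian concentration, it also sends all data points and requests to vectors of norm at most $2$. Each $\Delta(z_i)$ changes by at most $2\eta\,OPT(z_i)$.

Replace any image of norm greater than $2$ by the origin, and scale by $1/16$. We undo the scaling at the end. All points now lie in the ball $\mathbb B$ of radius $1/8$ in $\mathbb R^{d'}$, and centers may be restricted to $\mathbb B$. All costs below refer to this instance.

Write $\Gamma_s=(s/\sqrt{d'})\mathbb Z^{d'}$. Every point is within $s/2$ of $\Gamma_s$. By comparing volumes, a ball of radius $\lambda s$ contains at most $(5(\lambda+1))^{d'}$ points of $\Gamma_s$. These points can be enumerated coordinate by coordinate with polynomial delay.

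**The second step: rough centers.** For each $r\in\mathcal R$, run HeavyBalls on $G=\Gamma_r\cap[-1,1]^{d'}$, with privacy $\epsilon/(3|\mathcal R|)$ and failure probability $\beta/|\mathcal R|$. The largest threshold among these runs is
$$\theta_0=\eta^{-O(1)}\log^3(n/\beta)/\epsilon .$$
Let $L$ consist of the origin and the first $n$ listed locations of each run. On the accuracy event of Appendix A.1, every positive test deactivates a point, so no location is discarded.

Although $G$ is large, each run can be simulated exactly in expected time $2^{O(d')}\mathrm{poly}(n)$. First decide, with the correct probability, whether some test has $\nu\ge q\theta$. This event has probability at most $1/(n|G|)$. If it occurs, perform all tests with the noise conditioned accordingly. Otherwise a ball without data cannot be listed. We then perform only the tests at the $n2^{O(d')}$ grid points within $r$ of the data, with each noise conditioned on $\nu<q\theta$.

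**Lemma 7.** Let $\Lambda=\mathrm{cost}(L)$. On the accuracy event, either $\Delta(z)\le8\theta_0$ for all $z\in\mathbb B$, or $\Lambda=O(OPT+1)$.

*Proof.* Take an optimal solution with $k$ clusters, possibly empty. If some cluster has fewer than $8\theta_0$ points, then replacing its center by $z$ proves the first alternative.

Otherwise consider a cluster with center $o$, size $n_o$ and cost $\kappa_o$. Put $\rho=(2\kappa_o/n_o)^{1/p}\le1/2$ and $r=\mathrm{up}(2\rho)$. At least half of the cluster lies within $\rho$ of $o$. These points lie within $r$ of the grid point nearest to $o$. Lemma 1(b) gives $\mathrm{dist}(o,L)\le3r\le12\rho+3/n$.

So this cluster contributes at most $2^{p-1}\big(\kappa_o+n_o(12\rho+3/n)^p\big)=O(\kappa_o+n_o/n)$ to $\Lambda$. Summing over the clusters proves the second alternative. ∎

**The third step: a finite metric.** Let $U=F$ be the nearest-point projection onto $\mathbb B$ of
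$$\bigcup_{a\in L}\ \bigcup_{r\in\mathcal R}\ \Gamma_{\eta r}\cap\mathrm{Ball}(a,2r).$$
Then $\log|U|=\eta^{-O(1)}\log(n/\beta)$. Let $\phi$ map each point of $\mathbb B$ to a nearest point of $U$. Taking $r=\mathrm{up}(\mathrm{dist}(y,L))$ shows that $\|y-\phi(y)\|\le\eta(\mathrm{dist}(y,L)+1/n)$. Hence, for all $x,c\in\mathbb B$,
$$\big|\,\|\phi(x)-\phi(c)\|-\|x-c\|\,\big|\le\eta\|x-c\|+2\eta\big(\mathrm{dist}(x,L)+1/n\big).$$

Let primes refer to the dataset $\phi(X)$ in the metric $U$. The map $\phi$ sends solutions containing $z$ to solutions containing $\phi(z)$. Every solution of the latter kind arises this way, because $\phi$ fixes $U$. Minkowski's inequality therefore gives
$$\big|OPT'(\phi(z))^{1/p}-OPT(z)^{1/p}\big|\le\eta\,OPT(z)^{1/p}+2\eta(\Lambda^{1/p}+1).$$
So $|OPT'(\phi(z))-OPT(z)|=O(\eta)(OPT(z)+\Lambda+1)$. The same bound holds for $|OPT'-OPT|$.

**The fourth step: the output.** Run AnchorExplain on $\phi(X)$ with accuracy $\eta$ and privacy $\epsilon/3$. Let $E(z)$ be its answer at $\phi(z)$. By Theorem 3 and the third step,
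$$|E(z)-\Delta(z)|\le c_p\eta\,(OPT(z)+\Lambda)+T,$$
where $c_p$ depends only on $p$ and $T=\eta^{-O(1)}\log^2(n/\beta)/\epsilon$.

Given $L$, the value $\Lambda$ has sensitivity at most $1$. Release $\hat\Lambda=\Lambda+\mathrm{Lap}(3/\epsilon)$, and output
$$\hat\Delta(z)=\max\{0,\ E(z)-c_p\eta\hat\Lambda\}.$$
With probability at least $1-\beta$ we have $|\hat\Lambda-\Lambda|=O(T)$. Then $\hat\Delta(z)\le\Delta(z)+c_p\eta\,OPT(z)+O(T)$.

For the lower bound, apply Lemma 7. In its first alternative, $\hat\Delta(z)\ge0\ge\Delta(z)-8\theta_0$. In its second,
$$\hat\Delta(z)\ge\Delta(z)-c_p\eta\,(OPT(z)+2\Lambda)-O(T)\ge\Delta(z)-O(\eta)\,OPT(z)-O(T).$$
Undoing the first step gives the stated accuracy.

The mechanism publishes $\pi$, $U$, $\hat\Lambda$ and the output of AnchorExplain. It is $\epsilon$-DP by composition. Its running time follows from the simulation in the second step, the bound on $|U|$, and Theorem 2. ∎
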